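# Locating the Empirical Minimizer by Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bartlett and Mendelson that bounds, from above and below, the expectation of the empirical minimizer over a star-shaped Bernstein class. We shrink the minimizer slightly, so that it lands on one of finitely many level sets, and show that its new level nearly maximizes a deterministic function. Both bounds follow from this one observation. The only result we quote is the tensorization inequality for entropy. We also make explicit a normalization without which the original statement is false.

**Keywords:** empirical minimization, star-shaped classes, Bernstein condition, entropy method.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$, and let $F$ be a class of functions bounded in absolute value by $b>0$. Write $\mathbb Ef=\mathbb Ef(X)$ and $\mathbb E_nf=n^{-1}\sum_i f(X_i)$. For a nonempty class $G$, put

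$$W(G)=\sup_{f\in G}\,(-\mathbb E_nf).$$

We call $\hat f\in F$ a *$\rho$-approximate empirical minimizer* if $-\mathbb E_n\hat f\ge W(F)-\rho$. The quantity of interest is $\mathbb E\hat f$, the expectation of $\hat f(X)$ given the sample. When $F$ is an excess loss class, it is the excess risk of empirical risk minimization.

Define the level sets $F_r=\{f\in F:\mathbb Ef=r\}$, and let

$$\xi_n(r)=\mathbb E\sup_{f\in F_r}(\mathbb Ef-\mathbb E_nf),\qquad 
\xi_n(r_1,r_2)=\mathbb E\sup_{f\in F,\ r_1\le \mathbb Ef<r_2}(\mathbb Ef-\mathbb E_nf).$$

For a nonempty level set,

$$\mathbb EW(F_r)=\xi_n(r)-r. \tag{1.1}$$

The main theorem of Bartlett and Mendelson [1, Theorem 3.1] says that, for a star-shaped Bernstein class, $\mathbb E\hat f$ essentially lies between the smallest and the largest approximate maximizer of (1.1). The extent to which such bounds can be recovered from data is studied in [2].

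The proof in [1] has several stages. A ratio-type theorem on isomorphic coordinate projections first excludes large values of $\mathbb E\hat f$. The remaining range is cut into shells $\{r\le\mathbb Ef<r+\Delta\}$, and the complexity of each shell is compared with that of a level set. Each shell is then excluded by Talagrand's inequality with leading constants $1\pm\alpha$, where $\alpha$ and $\Delta$ are tuned together. This elimination is carried out once for each bound.

We know of no other proof in this generality. Chatterjee [6] obtained a related result for Gaussian least squares over a convex set, where the analogue of (1.1) is strongly concave. The extensions by van de Geer and Wainwright [16] and by Saumard [14] rely on convexity or on a curvature condition. No such property is available here.

We move the minimizer instead of covering its possible locations by shells. Multiplying $\hat f$ by a number in $[1-1/n,1]$ changes its empirical mean by at most $b/n$, and is enough to put its expectation on a fixed geometric grid. It therefore suffices to know that $W(F_r)$ is close to its mean at the grid points. The ratio-type theorem, the shells and their complexities, and the tuning of $\alpha$ and $\Delta$ all disappear, and one claim gives both bounds.

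We retain from [1] the comparison with a nearly optimal level, by concentration and a union bound. Rescaling is also used there, to compare complexities [1, Lemmas 2.10 and 3.3]. Geometric grids, and the use of a negative drift to absorb fluctuations at large levels, are familiar from peeling arguments (see, for example, [7]). Concentration of $W(F)$ itself is the subject of [4].

### 1.1 Concentration inequalities

For a positive random variable $Y$, let $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. The one fact we use without proof is the tensorization of entropy, in the following standard form (see [10], [3, Theorem 6.6], or [11, Proposition 1 and (11)]).

**Theorem 1.1** *Let $Z$ be a bounded function of independent variables $X_1,\dots,X_n$, and let $Z_i$ be a bounded function of $(X_j)_{j\ne i}$. Set $\psi(t)=te^t-e^t+1$. Then for every real $\lambda$,*

$$\operatorname{Ent}(e^{\lambda Z})\le\sum_{i=1}^n\mathbb E\left[e^{\lambda Z_i}\psi\big(\lambda(Z-Z_i)\big)\right].$$

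It yields the following version of Talagrand's inequality [15].

**Lemma 1.2** *Let $G$ be a nonempty class of functions with $|f|\le b$ and $\mathbb Ef\ge0$, and set*

$$V(G)=\sup_{f\in G}\left(\mathbb Ef^2+2b\,\mathbb Ef\right)+b\,\mathbb EW(G).$$

*Then $V(G)\ge0$, and for every $y>0$, with probability at least $1-2e^{-y}$,*

$$|W(G)-\mathbb EW(G)|\le4\sqrt{\frac{V(G)y}{n}}+\frac{8by}{n}.$$

Inequalities of this kind are known with better constants [12, 13, 5, 8, 9]. So that no difficulty is left inside a citation, the appendix gives a short proof. It follows the entropy method of Ledoux [10], and uses the properties of leave-one-out increments exploited by Rio [13] and Bousquet [5]. Since the constants do not matter here, one computation handles both tails.

Throughout, $\mathbb E\hat f$ and the suprema that occur are assumed measurable. As in [1, Theorem 4.2], we set $\xi_n(r)=0$ when $F_r$ is empty.

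## 2 Level sets of a star-shaped class

In this section we recall the structural assumptions and record two consequences of rescaling.

**Definition 2.1** *The class $F$ is star-shaped around $0$ if $\theta f\in F$ whenever $f\in F$ and $0\le\theta\le1$. For $0<\beta\le1$ and $B\ge1$, it is a $(\beta,B)$-Bernstein class if $\mathbb Ef\ge0$ and $\mathbb Ef^2\le B(\mathbb Ef)^\beta$ for all $f\in F$.*

Let $r^*=\inf\{r>0:\xi_n(r)\le r/4\}$.

**Lemma 2.2** *Let $F$ be star-shaped around $0$ and bounded by $b$.*

1. *If $r>r^*$, then $\xi_n(r)-r\le-3r/4$.*
2. *Suppose that $f\in F$ and $\mathbb Ef\ge a>0$. Then there are a level $r\le\mathbb Ef$ of the form $ae^{j/n}$, with $j\ge0$ an integer, and a function $g\in F_r$ such that $|g-f|\le b/n$.*

**Proof:** (1) We may assume that $F_r$ is nonempty. Choose $0<q<r$ with $\xi_n(q)\le q/4$. Since $(q/r)F_r\subseteq F_q$, we have $\xi_n(r)\le(r/q)\xi_n(q)\le r/4$.

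(2) Let $r$ be the largest such level, and put $\theta=r/\mathbb Ef$ and $g=\theta f$. Then $g\in F_r$ and $1\ge\theta>e^{-1/n}\ge1-1/n$. ∎

## 3 The expectation of the empirical minimizer

Set $M=\sup_{s>0}(\xi_n(s)-s)$. Fixing one function in the supremum shows that $\xi_n\ge0$, and together with (1.1) this gives $0\le M\le b$. For $\epsilon>0$, let $r_{\epsilon,-}$ and $r_{\epsilon,+}$ be the infimum and the supremum of

$$\{0\le r\le b:\ \xi_n(r)-r\ge M-\epsilon\}.$$

**Theorem 3.1** *For every $c_1>0$ there is a constant $c$, depending only on $c_1$, with the following property. Let $F$ be a $(\beta,B)$-Bernstein class, star-shaped around $0$ and bounded by $b$. Given $x>0$, put $N=\max\{2,n,\log b\}$, $u=(x+\log N)/n$, and*

$$r'=\max\left\{r^*,\ cbu,\ c(Bu)^{1/(2-\beta)}\right\},$$

$$\delta=\Big(u\max\big\{(B+b)M,\ (B+b)r'^\beta,\ b\min\{b,r'\}\big\}\Big)^{1/2}.$$

*Let $\hat f$ be a $\rho$-approximate empirical minimizer with $0\le\rho<r'/2$, and let $\epsilon\ge c\delta+\rho$.*

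1. *With probability at least $1-e^{-x}$, $\ \mathbb E\hat f\le\max\{1/n,\,r_{\epsilon,+}\}$.*
2. *If $\xi_n(0,c_1/n)<M-\epsilon$, then with probability at least $1-e^{-x}$, $\ \mathbb E\hat f\ge r_{\epsilon,-}$.*

The statement in [1] has $n$ in place of $N$ and omits the third term in $\delta$. If $n\ge2$ and either $b\le1$ or $r'\le1$, the two statements are identical. Indeed, then $b\le n$ (as $c\ge2$), so $N=n$, and also $\min\{b,r'\}\le r'^\beta$. They are also identical if $n\ge2$, $\beta=1$ and $b\le e^n$.

The proof in [1] tacitly assumes such a normalization: it absorbs $br'$ into $(B+b)r'^\beta$, and it bounds the logarithm of the number of shells by $c\log n$. Our two changes make the theorem valid for all values of the parameters, and Section 4 shows that neither can be dropped.

**Proof:** Choose $k\ge1$, depending only on $c_1$, such that $2\big(3+t(2t+|\log c_1|)\big)\le t^k$ for all $t\ge2$. Set

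$$K=15k,\qquad c=\max\{2c_1,\ 25(K+2)^2\}.$$

If $u>1$, then $r'\ge b$ and $\epsilon\ge2b$. In that case $r_{\epsilon,-}=0$ and $r_{\epsilon,+}=b$, and there is nothing to prove. So assume that $u\le1$. Then $bu\le\min\{b,r'\}$, and since $u\ge1/(2n)$ and $B\ge1$,

$$bu\le\delta,\qquad b/n\le2bu,\qquad c_1/n\le r'. \tag{3.1}$$

*A finite family of classes.* Fix $a\ge\min\{1,c_1\}/n$. Let $\mathcal G$ consist of the following subsets of $F$.

- The nonempty level sets $F_r$ with $r=ae^{j/n}$, $j=0,1,\dots$. Since these levels do not exceed $b$, there are at most $1+N(2N+|\log c_1|)$ of them.
- A class $G_*$ with $\mathbb EW(G_*)\ge M-\delta$. If $M=0$, take $G_*=\{0\}$. Otherwise take $G_*=F_s$, where $s>0$ and $\xi_n(s)-s>\max\{0,M-\delta\}$. This set is nonempty, and $s\le r'$ by Lemma 2.2(1).
- For part (2) only, the class $G_0=\{f\in F:\mathbb Ef<c_1/n\}$. Since $\mathbb Ef\ge0$, it satisfies $\mathbb EW(G_0)\le\xi_n(0,c_1/n)<M-\epsilon$.

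Apply Lemma 1.2 to each of them, with $y=knu$. As $2|\mathcal G|e^{-y}\le N^ke^{-y}\le e^{-x}$, there is an event $\Omega_a$ of probability at least $1-e^{-x}$ on which

$$|W(G)-\mathbb EW(G)|\le4\sqrt{kV(G)u}+8kbu\qquad\text{for all }G\in\mathcal G. \tag{3.2}$$

*Claim. On $\Omega_a$, if $G\in\mathcal G$ contains a function $g$ with $|g-\hat f|\le b/n$, then $\mathbb EW(G)\ge M-\epsilon$.*

To see this, note that such a class satisfies

$$W(G)\ge-\mathbb E_ng\ge W(F)-\rho-2bu. \tag{3.3}$$

Suppose first that $G=F_r$ with $r>r'$. Then $\mathbb EW(G)\le-3r/4$ by Lemma 2.2(1). The definition of $r'$ gives $bu\le r/c$ and $Bu\le r^{2-\beta}/c$, and hence $V(G)u\le3r^2/c$. Using $W(F)\ge0$ and $\rho<r/2$ in (3.3), and then (3.2), we get

$$-\frac r2-\frac{2r}{c}\le W(G)\le-\frac{3r}{4}+\frac{Kr}{\sqrt c}.$$

This is impossible, because $(K+2)/\sqrt c\le1/5$.

Every other class $H\in\mathcal G$, including $G_*$, consists of functions with $\mathbb Ef\le\min\{b,r'\}$, and has $\mathbb EW(H)\le M$. Thus

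$$V(H)u\le\big(Br'^\beta+bM+2b\min\{b,r'\}\big)u\le3\delta^2,$$

and $|W(H)-\mathbb EW(H)|\le K\delta$ by (3.1) and (3.2). Apply this to $G$ and to $G_*$, and use $W(F)\ge W(G_*)$ in (3.3):

$$\mathbb EW(G)\ge\mathbb EW(G_*)-\rho-(2K+2)\delta\ge M-\rho-(2K+3)\delta\ge M-\epsilon.$$

This proves the claim.

*The two bounds.* Suppose that $\Omega_a$ occurs and that $\mathbb E\hat f\ge a$. Lemma 2.2(2), the claim and (1.1) provide a level $r$ such that

$$a\le r\le\mathbb E\hat f\qquad\text{and}\qquad r_{\epsilon,-}\le r\le r_{\epsilon,+}. \tag{3.4}$$

(1) If $a>\max\{1/n,r_{\epsilon,+}\}$, then (3.4) cannot hold, so $\Pr(\mathbb E\hat f\ge a)\le e^{-x}$. Now let $a$ decrease to $\max\{1/n,r_{\epsilon,+}\}$.

(2) Take $a=c_1/n$. On $\Omega_a$, the claim with $g=\hat f$ shows that $\hat f\notin G_0$. Hence $\mathbb E\hat f\ge a$, and (3.4) gives $\mathbb E\hat f\ge r_{\epsilon,-}$. ∎

## 4 The role of the normalization

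We end with two examples, which play no part in the proof. They show that for unrestricted $b$, part (1) of Theorem 3.1 fails if either of our changes is undone, whatever the value of $c$.

**Example 4.1** (The third term in $\delta$.) Let $n$ be large, and take $b=B=n^2$, $\beta=1/2$, $x=\log n$ and $\rho=1$. Let $f$ equal $-n^2$ on a set $A$ of probability $2/n^2$, and $n/2$ elsewhere. Then $\mathbb Ef=n/2-O(1)$ and $\mathbb Ef^2\le3n^2$, so $F=\{\theta f:0\le\theta\le1\}$ is a $(\beta,B)$-Bernstein class.

Here $N=n$, $\xi_n\equiv0$, $M=0$ and $r'=2cn\log n$. Without the third term, some $\epsilon=O((n\log n)^{3/4})$ would be admissible, and then $r_{\epsilon,+}=\epsilon=o(n)$. But the sample meets $A$ with probability $(2+o(1))/n>e^{-x}$. On that event $\mathbb E_nf<0$, so the empirical minimizer is $f$, whose expectation exceeds $\max\{1/n,r_{\epsilon,+}\}$.

**Example 4.2** (The dependence of $N$ on $b$.) Let $n$ be large, and take $m=2^n$, $b=B=4^m$ and $\beta=x=1$. Let $X$ be uniform on $[0,1]$, and let $A_1,\dots,A_m$ be independent sets of measure $1/2$. Let $F$ be the star-shaped hull of the following functions:

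- for each $j\le m$ and each finite $S\subset A_j$, the function equal to $-b$ on $S$ and to $4^j$ elsewhere;
- for each finite $S\subset[0,1]$, the function equal to $-3b/4$ on $S$ and to $1$ elsewhere.

Each member of $F$ is almost surely equal to a constant in $[0,b]$, so $F$ is a $(1,B)$-Bernstein class. The second family gives $M\ge3b/4$, whereas for $1<r\le b$,

$$\xi_n(r)-r\le\sum_{j:\,4^j\ge r}\frac r{4^j}\cdot\frac b2\le\frac{2b}3.$$

With $n$ in place of $N$ we would have $r'\le b$, and for small $\rho$ some $\epsilon<b/12$ would be admissible. This gives $r_{\epsilon,+}\le1$. However, some $A_j$ contains the whole sample with probability $1-(1-2^{-n})^m\ge1-1/e>e^{-x}$. On that event, a function of the first family has empirical mean $-b$. It is an empirical minimizer, and its expectation is at least $4$.

## A Appendix: Proof of Lemma 1.2

By scaling, assume that $b=1$. Write $W=W(G)$ and $v=\sup_{f\in G}(\mathbb Ef^2+2\mathbb Ef)\ge0$. Then $V=V(G)=v+\mathbb EW$ is nonnegative, because $\mathbb EW\ge-\mathbb Ef$ for each $f\in G$. Put

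$$Z=nW,\qquad Z_i=\sup_{f\in G}\Big(-\sum_{j\ne i}f(X_j)\Big),\qquad D_i=Z-Z_i,$$

so that $|D_i|\le1$. If $\mathbb E^{(i)}$ denotes integration in $X_i$ alone, then

$$\sum_iD_i\le Z\qquad\text{and}\qquad\mathbb E^{(i)}(D_i^2-2D_i)\le v. \tag{A.1}$$

The first inequality holds because $\sum_iZ_i\ge-(n-1)\sum_jf(X_j)$ for every $f\in G$. For the second, fix $(X_j)_{j\ne i}$ and a function $f$ that attains $Z_i$ to within $\gamma>0$. For every value of $X_i$ we have $0\le1-D_i\le1+f(X_i)+\gamma$. Squaring and integrating gives $\mathbb E^{(i)}(1-D_i)^2\le1+v+4\gamma+\gamma^2$, and we let $\gamma\to0$.

Let $|\lambda|\le1/8$ and $|d|\le1$. Since $\psi(t)=\int_0^tse^s\,ds$ and $e^{1/8}\le4/3$, we have $\psi(\lambda d)\le\frac23\lambda^2d^2$ and $|2d(e^{\lambda d}-1)|\le\frac13d^2$. Therefore

$$\psi(\lambda d)\le\lambda^2\left(d^2-2d+2de^{\lambda d}\right).$$

Insert this in Theorem 1.1, and use (A.1) and $e^{\lambda Z_i}\le2e^{\lambda Z}$:

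$$\operatorname{Ent}(e^{\lambda Z})\le\lambda^2\sum_i\mathbb E\left[e^{\lambda Z_i}(D_i^2-2D_i)+2D_ie^{\lambda Z}\right]\le2\lambda^2\,\mathbb E\left[(nv+Z)e^{\lambda Z}\right].$$

In terms of $L(\lambda)=\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}$, this reads $\lambda L'-L\le2\lambda^2(nV+L')$. It follows that

$$h(\lambda)=L(\lambda)/\lambda-2nV\lambda-2L(\lambda),$$

extended continuously by $h(0)=0$, is nonincreasing on $[-1/8,1/8]$. Hence $\lambda h(\lambda)\le0$ for both signs of $\lambda$. That is, $(1-2\lambda)L(\lambda)\le2nV\lambda^2$, and so

$$L(\lambda)\le3nV\lambda^2\qquad\text{for }|\lambda|\le1/8.$$

By Markov's inequality, for $0<\lambda\le1/8$,

$$\Pr\left(|W-\mathbb EW|>3V\lambda+\frac{y}{n\lambda}\right)\le2e^{-y}.$$

The lemma follows on taking $\lambda=\min\{1/8,\sqrt{y/(nV)}\}$, or $\lambda=1/8$ if $V=0$. ∎

## References

[1] P. L. Bartlett and S. Mendelson. Empirical minimization. *Probability Theory and Related Fields*, 135(3):311–334, 2006. Numbering refers to the version of October 12, 2005.

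[2] P. L. Bartlett, S. Mendelson, and P. Philips. On the optimality of sample-based estimates of the expectation of the empirical minimizer. *ESAIM: Probability and Statistics*, 14:315–337, 2010.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[4] S. Boucheron and P. Massart. A high-dimensional Wilks phenomenon. *Probability Theory and Related Fields*, 150:405–433, 2011.

[5] O. Bousquet. Concentration inequalities for sub-additive functions using the entropy method. In *Stochastic Inequalities and Applications*, pages 213–247. Birkhäuser, 2003.

[6] S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42(6):2340–2381, 2014.

[7] E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 34(3):1143–1216, 2006.

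[8] T. Klein. Une inégalité de concentration à gauche pour les processus empiriques. *C. R. Math. Acad. Sci. Paris*, 334(6):501–504, 2002.

[9] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33(3):1060–1077, 2005.

[10] M. Ledoux. On Talagrand's deviation inequalities for product measures. *ESAIM: Probability and Statistics*, 1:63–87, 1996.

[11] M. Ledoux. Four Talagrand inequalities under the same umbrella. arXiv:1909.00363, 2019.

[12] P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Annals of Probability*, 28:863–884, 2000.

[13] E. Rio. Une inégalité de Bennett pour les maxima de processus empiriques. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 38:1053–1057, 2002.

[14] A. Saumard. A concentration inequality for the excess risk in least-squares regression with random design and heteroscedastic noise. arXiv:1702.05063, 2017.

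[15] M. Talagrand. New concentration inequalities in product spaces. *Inventiones Mathematicae*, 126:503–563, 1996.

[16] S. van de Geer and M. J. Wainwright. On concentration for (regularized) empirical risk minimization. *Sankhyā A*, 79(2):159–200, 2017.
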